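# SPARSITY AND UNIQUENESS FOR VANDERMONDE SYSTEMS WITH NON-NEGATIVE WEIGHTS AND NODES ON A CLOSED CURVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the nodes of a Vandermonde matrix lie on a line or on a circle, a sufficiently sparse non-negative vector is the only non-negative solution of the associated linear system. The admissible sparsity is proportional to the number $n$ of rows, however many nodes there are and however close they lie. We ask which closed curves have this property.

For Jordan curves of class $C^2$ in the complex plane, we show that the admissible sparsity tends to infinity with $n$ if and only if the curve is $C^\infty$, and that it grows linearly if and only if the curve is real analytic.

We also show that the optimal value $n-1$, given on the circle by Carathéodory's theorem, is attained for all $n$ on an explicit infinite-dimensional family of small perturbations of each ellipse.

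## 1. INTRODUCTION

Let $A$ be the $(n,m)$-matrix whose columns are the vectors

$$v(z)=[\,1\ \ z\ \ z^2\ \dots\ z^{n-1}\,]^T$$

taken at $m$ distinct nodes $z_j$, and let $x_o\ge 0$ have $\|x_o\|_0$ non-zero entries. Fuchs [1] proved that for real nodes the set

$$\{x\ge 0:\ Ax=Ax_o\}\tag{1}$$

reduces to $x_o$ as soon as

$$\|x_o\|_0\le\Big\lfloor \frac{n-1}{2}\Big\rfloor .\tag{2}$$

He proved the same for the real Fourier matrix, with columns $\operatorname{Re}v(e^{i\omega})$. Since the first row of $A$ fixes $\|x\|_1$ on (1), this uniqueness is exactly what is needed to recover $x_o$ by the linear program that minimizes $\|x\|_1$ over (1).

The bound (2) involves neither $m$ nor the spacing of the nodes. Its proof squares a polynomial, and works because $\bar z=z$ on the line and $\bar z=1/z$ on the circle. We ask what remains on a curve where no such identity is available.

Let $\Gamma\subset\mathbb C$ be a Jordan curve. Denote by $Q(n)$ the largest $q$ such that (1) reduces to $x_o$ for every $m$, every choice of distinct nodes on $\Gamma$, and every $x_o\ge0$ with $\|x_o\|_0\le q$. The function $Q$ is non-decreasing, and $Q(n)\le n-1$. Indeed $Ax=0$ amounts to $2n-1$ real equations, so it has a non-zero solution on any $2n$ nodes. The positive and negative parts of this solution have the same image, and one of them has at most $n$ non-zero entries.

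The known results are the following. On the circle, $Q(n)=n-1$ by Carathéodory's theorem [2]. The same holds on an ellipse, where the substitution $z=e^{i\omega}+ae^{-i\omega}$ turns harmonic polynomials into trigonometric ones. The bound (2) reflects the neighborliness of cyclic polytopes [3], and it extends to observations that form a Chebyshev system [4, 5, 6]. These extensions do not say whether $1,\operatorname{Re}z^k,\operatorname{Im}z^k$ form such a system on a given curve. Harmonic interpolation has been studied on ellipses [8] and, at suitably chosen points, on more general curves [9]. Work on moment problems over algebraic curves, such as [7], uses all the mixed moments $z^j\bar z^k$, which are not observed here. To our knowledge the dependence of $Q$ on $\Gamma$ has not been studied.

We prove the following. Regularity of a curve always refers to a parametrization with non-vanishing derivative.

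**Theorem:** *Let $\Gamma$ be a Jordan curve of class $C^2$.*

*(a) $Q(n)\to\infty$ if and only if $\Gamma$ is of class $C^\infty$.*

*(b) $\liminf Q(n)/n>0$ if and only if $\Gamma$ is real analytic.*

*(c) $Q(n)=n-1$ for all $n$ if $\Gamma$ is the image of the unit circle under*

$$\psi(w)=w+\frac aw+\sum_{k\ge1}\frac{a_k}{w^k},\qquad 0\le a<1,\qquad \sum_{k\ge1}|a_k|\Big(\frac{20}{1-a}\Big)^{k+3}\le1 .\tag{3}$$

Part (c) is proved in Section 3, and parts (a) and (b) in Section 4. Section 5 returns to real matrices and to the bound (2).

## 2. UNIQUENESS CONDITIONS

Let $\Omega$ be the interior of $\Gamma$ and fix $z_*\in\Omega$. Let $\varphi$ map $\Omega$ conformally onto the unit disc with $\varphi(z_*)=0$, and put $\chi=\varphi^{-1}$.

Denote by $\mathcal K_d$ the set of polynomials $F$ of degree at most $d$ with $F(z_*)=1$ and $u=\operatorname{Re}F\ge0$ on $\Gamma$. For such an $F$, the function $F\circ\chi$ has positive real part, so

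$$|F|\le \frac{2}{1-|\varphi|}\quad\text{in }\Omega .\tag{4}$$

Hence $\mathcal K_d$ is compact. We call $F\in\mathcal K_d$ a *certificate* for $S\subset\Gamma$ if $u$ vanishes on $S$.

**Lemma 1:** *(i) If $Q(n)\ge q$, every set of $q$ points of $\Gamma$ has a certificate in $\mathcal K_{n-1}$.*

*(ii) Let $\Gamma$ be $C^\infty$. Suppose that there is a real space of dimension $2q+1$ of harmonic polynomials of degree less than $n$, whose non-zero elements have at most $2q$ zeros along $\Gamma$, counted with multiplicity. Then $Q(n)\ge q$.*

*Proof:* Both parts are standard duality arguments [1, 4].

(i) Let $\mathcal C$ be the convex cone generated by $v(\Gamma)$, and let $b=\sum_{z\in S}v(z)$. If $b$ were in the relative interior of $\mathcal C$, then $b-\varepsilon v(z')\in\mathcal C$ for some $z'\in\Gamma\setminus S$ and $\varepsilon>0$. This would give a second non-negative representation of $b$. So some real linear form vanishes at $b$, is non-negative on $\mathcal C$, and is not identically zero there. Its value at $v(z)$ is $\operatorname{Re}F(z)$ with $\deg F<n$. The maximum principle gives $\operatorname{Re}F(z_*)>0$, and we normalize.

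(ii) Let $S$ be a set of $q$ points containing the nodes used by $x_o$. Some non-zero $u$ in the space has double zeros on $S$. These are its only zeros and they are exactly double, so we may assume $u>0$ on $\Gamma\setminus S$. Since $Ax$ determines $\sum_j x_ju(z_j)$, every point of (1) is supported on $S$. Finally $2q+1\le 2n-1$, so the columns indexed by $S$ are independent. $\square$

To count zeros we use the following consequence of Hermite's interpolation formula [10].

**Lemma 2:** *Let $1\le\rho<r$ and $T(w)=\sum_{|k|\le q}t_kw^k$. Let $E$ be holomorphic near the annulus $1/r\le|w|\le r$, with $|E|\le M$ on it. If $T+E$ has $2q+1$ zeros on the unit circle, counted with multiplicity, then*

$$\max_{|w|=\rho}|T+E|\le\frac{2\rho(r-1)}{(\rho+1)(r-\rho)}\,\kappa^{q+1}M,\qquad \kappa=\frac{r(\rho+1)^2}{\rho(r-1)^2}.$$

*Proof:* Let $\Pi$ be the monic polynomial of degree $2q+1$ with these zeros. Apply Cauchy's formula on the annulus to the holomorphic function $V=w^q(T+E)/\Pi$, at a point with $|w|=\rho$.

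The term in $T$ contributes nothing, because $\zeta^qT(\zeta)/(\Pi(\zeta)(\zeta-w))$ is rational, has all its poles in the annulus, and is $O(\zeta^{-2})$ at infinity. Bounding the term in $E$ on the two circles gives

$$|V(w)|\le \frac{Mr^{q+1}}{(r-1)^{2q+1}}\Big(\frac1{r-\rho}+\frac1{r\rho-1}\Big)\le\frac{2Mr^{q+1}}{(r-1)^{2q+1}(r-\rho)} .$$

It remains to multiply by $|w^{-q}\Pi(w)|\le\rho^{-q}(\rho+1)^{2q+1}$. $\square$

We write $H^\#(w)=\overline{H(1/\bar w)}$, so that $\operatorname{Re}H=(H+H^\#)/2$ on the unit circle.

## 3. THE NEARLY ELLIPTIC CASE

### 3.1. Sufficient condition for recovery

Under (3) one has $a+\sum k|a_k|<1$. Thus $\psi$ is injective with non-vanishing derivative on $|w|\ge1$, and it is the exterior conformal map of an analytic Jordan curve $\Gamma$. This curve is not an ellipse if $a_k\neq0$ for some $k\ge2$. By Lemma 1(ii), part (c) of the Theorem follows from the next result.

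**Lemma 3:** *Under (3), a non-zero real harmonic polynomial of degree at most $d$ has at most $2d$ zeros along $\Gamma$, counted with multiplicity.*

*Proof:* Suppose that $u=c+\operatorname{Re}F$ has $2d+1$ zeros, where $c$ is real, $F(0)=0$ and $\deg F\le d$. Then $F\ne0$. Put

$$R=\frac{20}{1-a},\qquad r=R-1,\qquad \rho=R-6,$$

and scale $u$ so that $\max_{|z|\le R-8}|F|=1$.

Expand $F\circ\psi=\sum_{k\le d}c_kw^k$. The restriction of $u\circ\psi$ to the unit circle extends to $1/R<|w|<R$ as

$$U=c+\tfrac12\big(F\circ\psi+(F\circ\psi)^\#\big)=T+E,\qquad E=\tfrac12\sum_{k>d}\big(c_{-k}w^{-k}+\bar c_{-k}w^k\big),$$

where $T$ contains the powers $w^k$ with $|k|\le d$. We bound $U$ on $|w|=\rho$ from above and from below.

Let $\psi_0=w+a/w$. For $1/R\le|w|\le1$ we have $|\psi-\psi_0|\le R^{-3}$ and $|\psi|,|\psi_0|\le aR+2=R-18$. Cauchy's estimate gives $|F'|\le1$ on $|z|\le R-18$. Since $F\circ\psi_0$ contains no power $w^{-k}$ with $k>d$, it follows that $|c_{-k}|\le R^{-3-k}$ for $k>d$. Hence $|E|\le R^{-2}$ for $1/r\le|w|\le r$. As $r=\rho+5$, we have $\kappa\le1$, and Lemma 2 gives

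$$\max_{|w|=\rho}|U|\le 1/R .$$

On the other hand, the image of $|w|=\rho$ under $\psi$ surrounds the disc $|z|\le R-8$. So $|F\circ\psi|\ge1$ at some point of this circle. Schwarz's lemma gives $|F(z)|\le|z|/(R-8)$ in the disc, and therefore $|(F\circ\psi)^\#|\le(R-18)/(R-8)$ on $|w|=\rho$. It also gives $|c|\le3/(R-8)$, because $u$ has a zero on $\Gamma\subset\{|z|\le 3\}$. Thus

$$\max_{|w|=\rho}|U|\ge\frac12-\frac{R-18}{2(R-8)}-\frac3{R-8}=\frac2{R-8},$$

a contradiction. $\square$

### 3.2. Comments

• For a fixed $d$, stability of the zero count under small perturbations follows from continuity. The content of Lemma 3 is that one neighborhood of the ellipse serves for all degrees.

• Lemma 3 also says that, on these curves, interpolation by harmonic polynomials of degree at most $d$ is uniquely solvable at *any* $2d+1$ distinct points, for every $d$. The constants in (3) have not been optimized.

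## 4. THE GENERAL CASE

We use two classical facts [11]. If $\Gamma$ is $C^\infty$, then $\varphi$ extends to a $C^\infty$ diffeomorphism of $\overline\Omega$ onto the closed disc. If $\Gamma$ is analytic, it extends conformally to a neighborhood of $\overline\Omega$.

### 4.1. Sufficient conditions for recovery

**Lemma 4:** *If $\Gamma$ is $C^\infty$, then $Q(n)\to\infty$. If $\Gamma$ is analytic, then $\liminf Q(n)/n>0$.*

*Proof:* Let $P_0=1$, and let $P_1,\dots,P_q$ be polynomials approximating $\varphi,\dots,\varphi^q$. To the trigonometric polynomial $T=\operatorname{Re}\sum_0^qc_kw^k$, with $c_0$ real, associate $u_T=\operatorname{Re}\sum_0^qc_kP_k$. By Lemma 1(ii), it suffices to choose the $P_k$ so that $u_T$ has at most $2q$ zeros along $\Gamma$ whenever $\max_{|w|=1}|T|=1$. For such $T$ one has $|c_k|\le2$.

Let $\Gamma$ be $C^\infty$ and fix $q$. Applying Mergelyan's theorem to the derivative of order $2q$ of $\varphi^k$ and integrating, we can let $P_k\to\varphi^k$ in $C^{2q}(\overline\Omega)$. Suppose that the zero count failed at every stage. A subsequence of the offending functions $u_T\circ\chi$ would converge in $C^{2q}$ to a non-zero trigonometric polynomial of degree at most $q$. By Rolle's theorem the limit would have $2q+1$ zeros counted with multiplicity, which is impossible.

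Now let $\Gamma$ be analytic. Let $X\subset X'$ be the closed interiors of two distinct level curves of its exterior conformal map, both outside $\Gamma$ and so close to it that $\varphi$ is holomorphic near $X'$. By the Bernstein–Walsh theorem [10], there are $B>1$ and $\theta<1$ such that every $H$ holomorphic near $X'$ is approximated on $X$, within $B\theta^d\max_{X'}|H|$, by a polynomial of degree at most $d$. Enlarging $B$, we get $|P_k-\varphi^k|\le B^{q+1}\theta^d$ on $X$.

Fix $r>1$ such that $\chi$ is holomorphic near $|w|\le r$ and maps this disc into $X$. On the unit circle $u_T\circ\chi=T+E$, where

$$E=\tfrac12(H+H^\#),\qquad H=\sum_{k=1}^q c_k(P_k\circ\chi-w^k).$$

On the annulus $1/r\le|w|\le r$ we have $|E|\le M=2qB^{q+1}\theta^d$. If $u_T$ had $2q+1$ zeros, Lemma 2 with $\rho=1$ would give $1\le(1+\kappa^{q+1})M$. This is false for $d=Cq$, with an integer $C$ that depends only on $\Gamma$. Hence $Q(Cq+1)\ge q$ for all $q\ge1$. $\square$

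### 4.2. Necessity of smoothness

Rigid motions of the plane do not change $Q$. To study $\Gamma$ near a point, we may therefore take this point as the origin and write $\Gamma$ locally as $t+if(t)$, with $f(0)=f'(0)=0$ and $\Omega$ above the graph.

**Lemma 5:** *If $\Gamma$ is $C^2$ and $Q(n)\to\infty$, then $\Gamma$ is $C^\infty$.*

*Proof:* Fix $q$, and $d$ with $Q(d+1)\ge q$. If $F\in\mathcal K_d$ and $u(0)=0$, Hopf's lemma shows that the vertical derivative $u_y(0)$ is positive. By compactness, $u_y(0)$ is bounded below by a positive constant for all $F\in\mathcal K_d$ with $u(0)$ small enough. All derivatives of $u$ are also uniformly bounded near $0$.

The implicit function theorem then provides $\lambda,C>0$ with the following property. Whenever $F\in\mathcal K_d$ and $u$ vanishes at a point of the graph over $(-\lambda,\lambda)$, the zero set of $u$ near the origin is, over this interval, the graph of a function $g$ with $|g^{(2q)}|\le C$. Moreover $u<0$ below this graph, so $g\le f$.

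Given $t_0<\dots<t_{2q}$ in $(-\lambda,\lambda)$, take a certificate for the $q$ points of odd index. Then $f-g$ vanishes at these points and is non-negative at the others. The points of even index have positive coefficients in the divided difference, so

$$[t_0,\dots,t_{2q}]f\ \ge\ [t_0,\dots,t_{2q}]g\ \ge\ -C .$$

Thus $f+Ct^{2q}$ has non-negative differences of order $2q$. A continuous function with this property on an open interval is of class $C^{2q-2}$ [12]. Since $q$ and the point were arbitrary, $\Gamma$ is $C^\infty$. $\square$

### 4.3. Necessity of analyticity

**Lemma 6:** *If $\Gamma$ is $C^2$ and $\liminf Q(n)/n>0$, then $\Gamma$ is analytic.*

This completes the proof of the Theorem. We deduce it from Lemma 7 below, which doubles the number of controlled derivatives of $f$ at a small cost in radius. The scheme is that of Newton iterations with summable losses [13].

By Lemma 5, $\Gamma$ is $C^\infty$. By Lemma 1, there is an integer $C_0$ such that every set of $q\geq1$ points has a certificate of degree at most $C_0q$. Let $\Lambda\ge1$ be a Lipschitz constant for both $\varphi$ and $\chi$.

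We first note that every $F\in\mathcal K_d$, $d\ge1$, satisfies

$$|F^{(k)}(z)|\le Cd^{k+1}e^{Cd\operatorname{dist}(z,\Omega)},\qquad z\in\mathbb C,\quad k=0,1,2,\tag{5}$$

with $C$ independent of $F$ and $d$. Indeed, each point of $\Gamma$ lies on the boundary of a disc of fixed radius $r_0$ contained in $\Omega$. By (4), $|F|\le Cd$ on the concentric disc of radius $r_0(1-\frac1{2d})$. The maximum of $|F|$ on larger concentric discs grows at most as the $d$-th power of the radius. This gives the case $k=0$ outside $\Omega$, and the maximum principle gives it inside. Cauchy's estimate on discs of radius $1/d$ gives the other cases.

Put $\eta=1/100$, fix an integer $L\ge240\Lambda^2$, and let $\ell(t)=(\lambda-|t|)/L$, with $\lambda$ to be chosen. Consider the property

$$\frac{|f^{(k)}(t)|}{k!}\le\frac{\eta}{k^4}\,\big(\tau\ell(t)\big)^{1-k}\qquad\text{for } |t|<\lambda,\quad 2\le k\le N.\tag{$H_{N,\tau}$}$$

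**Lemma 7:** *Under the hypotheses of Lemma 6, there are constants $K,N_1,\lambda_1>0$ such that, for $N\ge N_1$, $\lambda\le\lambda_1$ and $\frac12\le\tau\le1$, property $(H_{N,\tau})$ implies $(H_{2N,\sigma\tau})$ with $\sigma=1-K\frac{\log N}N$.*

*Proof of Lemma 6:* Choose $N_0\ge N_1$ so large that the factors $\sigma$ for $N=N_0,2N_0,4N_0,\dots$ are positive with product at least $1/2$. Then choose $\lambda\le\lambda_1$ so small that $(H_{N_0,1})$ holds, which is possible because $f$ is smooth and $\ell\le\lambda$. By induction, $|f^{(k)}(t)|\le k!\,(\ell(t)/2)^{1-k}$ for all $k\ge2$ and $|t|<\lambda$. Hence $f$ is analytic near $0$. $\square$

*Proof of Lemma 7:* The letter $C$ denotes constants, possibly different at each occurrence, that do not depend on $N$, $\lambda$, $\tau$ or the point $t_0$ below. We take $N_1$ large and $\lambda_1$ small. In particular, in the disc $|z|<3\lambda_1$ the curve coincides with the graph, and $|f'|\le\eta$ there.

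*Step 1: choice of the certificate.* Fix $|t_0|<\lambda$ and put

$$\ell_0=\ell(t_0),\qquad t_j=t_0+j\ell_0/8,\qquad z_j=t_j+if(t_j)\qquad(|j|\le L).$$

Then $\frac78\ell_0\le\ell(t_j)\le\frac98\ell_0$. Take certificates for sets made of $2N+1$ points near each $z_j$, and let these points tend to $z_j$. By compactness and Rolle's theorem, we obtain $F\in\mathcal K_d$, with $d\le CN$, such that $u(t+if(t))$ vanishes to order at least $2N+1$ at every $t_j$.

For a given $j$, put $\delta=\tau\ell(t_j)$ and rescale:

$$g(t)=\frac{f(t_j+\delta t)-f(t_j)}\delta,\qquad G(\zeta)=\frac{F(z_j+\delta\zeta)-F(z_j)}\delta .$$

Let $g_k$ be the Taylor coefficients of $g$ at $0$, and let $p$ be its Taylor polynomial of degree $N$. Since $|g_1|\le\eta$ and $|g_k|\le\eta k^{-4}$ for $2\le k\le N$,

$$|p'(t)|\le2\eta,\qquad |p''(t)|\le\eta\qquad(t\in\mathbb C,\ |t|\le1).\tag{6}$$

We also have

$$|g(t)-p(t)|\le|t|^N\qquad(-1<t<1).\tag{7}$$

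To see this, note that $\ell(t_j+\delta y)\ge(1-|y|)\ell(t_j)$, so $|g^{(N)}(y)|\le\eta N!\,N^{-4}(1-|y|)^{1-N}$. For $y$ between $0$ and $t$ one has $|t-y|\le|t|(1-|y|)$. The integral remainder after degree $N-1$ is therefore at most $\eta N^{-3}|t|^N$, and adding $|g_Nt^N|$ gives (7).

By (5), for $\lambda_1$ small,

$$|G|,\ |G'|\le N^Ce^{\eta N}\qquad\text{on }|\zeta|\le2.\tag{8}$$

Put $G^*(\zeta)=\overline{G(\bar\zeta)}$ and define the polynomials

$$U(t,y)=G(t+iy)+G^*(t-iy),\qquad Y(t)=U(t,p(t)),\qquad Z(t)=t+ip(t).$$

For real $t,y$ one has $U(t,y)=2u(z_j+\delta(t+iy))/\delta$. Thus $U(t,g(t))=O(t^{2N+1})$. As $g-p=O(t^{N+1})$, the polynomial $Y$ vanishes to order at least $N+1$ at $0$.

*Step 2: the certificate is small on an arc.* By (8) and Schwarz's lemma, $|Y(t)|\le N^Ce^{\eta N}|t|^N$ for $|t|\le1$. By (7) and (8), a bound of the same form holds for $U(t,g(t))$ on $(-1,1)$. Each real $t$ with $|t-t_0|\le L\ell_0/8$ lies within $\ell_0/16\le\delta/7$ of some $t_j$. For large $N$ it follows that

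$$0\le u(t+if(t))\le\ell_0\,2^{-N}\qquad(|t-t_0|\le L\ell_0/8).\tag{9}$$

From now on we use only the rescaling with $j=0$.

*Step 3: positivity keeps $F'$ away from zero.* Put $c=1/(20\Lambda)$. We claim that

$$c\le|F'(z)|\le N^C\quad\text{if}\quad|z-z_0|\le2\ell_0\ \text{ and }\ \operatorname{Im}z\ge f(\operatorname{Re}z)-\ell_0N^{-4}.\tag{10}$$

The upper bound follows from (5). For the lower bound, let $z'=z+3i\ell_0N^{-4}$. This point is in $\Omega$, at distance at least $\ell_0N^{-4}$ from $\Gamma$. Put $w=\varphi(z')$ and $w_0=\varphi(z_0)$, so that $|w-w_0|\le3\Lambda\ell_0$ and $1-|w|\ge\ell_0N^{-4}/\Lambda$.

Differentiating the Schwarz integral formula for $h=F\circ\chi$ gives

$$-w_0h'(w)=\int_{|\xi|=1}\frac2{|\xi-w_0|^2}\Big(\frac{\xi-w_0}{\xi-w}\Big)^2d\mu(\xi),$$

where $d\mu=u(\chi(\xi))\,|d\xi|/2\pi$ is a probability measure. Let $J$ be the arc $|\xi-w_0|<30\Lambda\ell_0$. Since $30\Lambda^2\le L/8$, (9) gives $u\circ\chi\le\ell_02^{-N}$ on $J$. The contribution of $J$ has therefore modulus at most

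$$\frac{2\ell_02^{-N}}{1-|w|^2}\le2\Lambda N^42^{-N}.$$

Outside $J$ we have $|w-w_0|\le|\xi-w_0|/10$, so the integrand has real part at least $1/4$. This part of the circle has $\mu$-measure at least $1/2$. Hence $|h'(w)|\ge1/10$ for large $N$, and $|F'(z')|\ge2c$. Finally $|F'(z)-F'(z')|\le C/N$ by (5), which proves (10).

Let $s=1-4\frac{\log N}N$, so that $s^N\le N^{-4}$. Take $t=\alpha+i\beta$ with $|t|\le s$ and $\beta\ge0$. By (6), $|Z(t)-Z(\alpha)-i\beta|\le2\eta\beta$. With (7) and $|g'|\le\eta$, this gives $\operatorname{Im}Z(t)\ge g(\operatorname{Re}Z(t))-N^{-4}$. So (10) applies at $z_0+\delta Z(t)$, and

$$|G'(Z(t))|\ge c,\qquad|G(Z(t))|\le N^C\qquad(|t|\le s,\ \operatorname{Im}t\ge0).\tag{11}$$

The second bound comes from integrating the upper bound in (10), starting at $t=0$.

*Step 4: crossing the curve.* We show that $M=\max_{|t|\le s}|Y|$ is at most $N^C$. Let $V$ be the image of $|t|\le s$ under $Z$. We have

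$$Y(t)=G(Z(t))+\overline{G(Z(\bar t))}.$$

By (11) and (8), a suitable $B=M+N^C$ therefore satisfies $|G|\le B$ on $V$ and $|G|\le Be^{\eta N}$ on $|\zeta|\le2$.

By (6), $Z$ is injective on the unit disc, and the curvature $\operatorname{Re}(1+tZ''/Z')/(s|Z'|)$ of $\partial V$ lies strictly between $0$ and $4$. By Blaschke's rolling theorem [14], each point of $\partial V$ lies on the boundary of a disc of radius $1/4$ contained in $V$. Apply Hadamard's three circles theorem about its center, with radii $1/4$ and $e/4$. It gives $|G|\le eB$ on the concentric disc of radius $\frac14e^{1/(\eta N)}$. Cauchy's estimate then gives $|G'|\le4e\eta NB$ on $\partial V$, whence

$$|Y'(t)|\le2(1+2\eta)\,4e\eta NB\le NB/4\qquad(|t|=s).\tag{12}$$

On the other hand, $|Y(t)|\le M(|t|/s)^N$ for $|t|\le s$. Differentiating along the radius at a boundary point where $|Y|=M$, as in Jack's lemma [15], gives $|Y'|\ge NM$ at that point. Thus $M\le B/4=(M+N^C)/4$, and both $M$ and $B$ are at most $N^C$.

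*Step 5: the Newton step.* The polynomial $W(t)=\partial_yU(t,p(t))$ has real coefficients, and direct differentiation gives

$$(1-ip')\,W=i\,\big(2G'(Z)-Y'\big).$$

Since $Y'$ vanishes to order at least $N$ at $0$, (12) gives $|Y'(t)|\le N^C(|t|/s)^N$ for $|t|\le s$. Hence $|Y'|\le c$ on the disc of radius $s'=1-K'\frac{\log N}N$, for a suitable constant $K'\ge4$. By (11), $|W|\ge c/2$ on the upper half of this disc, and by symmetry on all of it. Thus $Y/W$ is holomorphic and bounded by $N^C$ there.

Expanding $U(t,g(t))=O(t^{2N+1})$ about $y=p(t)$, and using $(g-p)^2=O(t^{2N+2})$, we get

$$g-p=-Y/W+O(t^{2N+1}).$$

For $N<k\le2N$, Cauchy's estimate now gives $|g_k|\le N^C(s')^{-2N}$, which is again bounded by a fixed power of $N$. Since $\sigma^{1-k}\ge N^K$, a large enough $K$ ensures

$$|g_k|\le\eta k^{-4}\sigma^{1-k}\qquad(N<k\le2N).$$

As $f^{(k)}(t_0)/k!=g_k\delta^{1-k}$, this is $(H_{2N,\sigma\tau})$ at $t_0$ for these $k$. For $k\le N$ it follows from $(H_{N,\tau})$. $\square$

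### 4.4. Comments

• On any set of nodes, $2q$ observations distinguish $x_o$ from every other vector with at most $q$ non-zero entries, and realization theory recovers it [1]. On a $C^\infty$ curve that is not analytic, the linear program of Section 1 still succeeds with a number of observations independent of $m$, but this number is not $O(q)$. On a $C^2$ curve that is not $C^\infty$, no such number exists once $q$ is large.

• No bound independent of $m$ can hold for nodes ranging over an open set, even for $q=1$. The column $v(z)$ is the average of the columns at the vertices of a small regular polygon with $n+2$ vertices centered at $z$.

## 5. REMARKS ON REAL MATRICES

The two matrices of [1] both have columns $\operatorname{Re}v(z)$, with $z$ real in one case and on the upper unit half-circle in the other. For a general $z$ this column is a sampled cosine with an exponential envelope.

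Let $\Gamma$ be symmetric about the real axis. Define $Q_+(n)$ like $Q(n)$, but with the columns $\operatorname{Re}v(z)$ and nodes on $\Gamma\cap\{\operatorname{Im}z\ge0\}$.

**Proposition:** *One has*

$$\Big\lfloor \frac{Q(n)}2\Big\rfloor\le Q_+(n)\le\min\Big(Q(n),\Big\lfloor\frac{n-1}2\Big\rfloor\Big).$$

*Consequently, for symmetric $C^2$ Jordan curves, parts (a) and (b) of the Theorem hold with $Q_+$ in place of $Q$. For the curves (3) with real $a_k$, one has $Q_+(n)=\lfloor\frac{n-1}2\rfloor$ for all $n$.*

*Proof:* Splitting each weight equally between $z$ and $\bar z$ turns $\operatorname{Re}v(z)$ into a combination of complex columns and at most doubles the support. This gives the lower bound.

Any $n+1$ real columns satisfy a linear relation whose coefficients sum to zero. Separating its positive and negative parts gives $Q_+(n)<\lfloor\frac{n+1}2\rfloor$.

Finally, let $x_o$ use at most $Q_+(n)$ nodes of $\Gamma$, and let $x$ belong to (1). Reflect the nodes of the lower half-plane into the upper one. The two resulting vectors have the same real observations, so they are equal. Hence $x$ uses only the nodes of $x_o$ and their conjugates. There are fewer than $n$ of these, so $x=x_o$. This proves $Q_+(n)\le Q(n)$. $\square$

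## 6. CONCLUSIONS

The sparsity bounds known for the line and the circle do not depend on the algebraic identities used to prove them. Among $C^2$ Jordan curves, a uniqueness bound for non-negative weights that is linear in $n$ and independent of the nodes holds exactly on the analytic ones. The optimal bounds of Carathéodory and of [1] hold for all $n$ on infinite-dimensional families of curves close to ellipses.

We have not determined all the curves with $Q(n)=n-1$ for every $n$, nor the value of $\liminf Q(n)/n$ for a general analytic curve. Curves with corners and noisy observations are not covered.
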